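# A Short Proof of the Facet Theorem for Path-Block Cycles with Two Common Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A path-block cycle with two common nodes is a union of internally disjoint paths between these nodes. Under size conditions that tie the path lengths to the capacity, Sørensen (2017) determined when the associated inequalities define facets of the node-capacitated multicut polytope of a complete graph with unit node weights. We give a short, self-contained proof of this theorem under the same conditions. One argument covers all sizes of the support and both the ordinary and the strengthened inequality. The same lemmas also yield Sørensen's facet theorems for the bisection cut and equicut polytopes of complete graphs.

Keywords: graph partitioning, graph bisection, facets, path-block cycles
MSC: 90C27, 90C57

## 1. Introduction

In the node-capacitated graph partitioning problem, the nodes of a graph must be divided into groups of bounded size so that the edges between groups have minimum total weight. Cutting-plane methods for this problem depend on knowing facets of the underlying polytope. This paper concerns the facets that come from path-block cycles (PBCs).

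PBC inequalities originate in the work of De Souza & Laurent [3] on the equicut polytope. Ferreira *et al.* [4] extended them to node-capacitated partitioning and settled their validity. Sørensen [7, Theorem 22] then characterized the facets that arise when the cycles have two common nodes and satisfy the conditions of Definition 1 below.

The proof in [7], the only one we know of, has several stages. It treats the polytope of the support graph first, then the bisection cut polytope, with seven configurations of edges outside the support, and then the equicut polytope. One remaining family needs its own argument. Finally, the proof is adapted to large supports, and a lifting result adds the nodes outside the support. Part of the equicut proof and the argument for the remaining family are placed in a supplement, which we have not seen.

We work directly in the multicut polytope and rely on two observations.

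- It suffices to show that the coefficients of edges between *different* paths, and of edges leaving the support, vanish. A four-term identity then handles all paths at once (Lemma 4).
- The coefficients between two of the longest paths form a matrix with zero row and column sums. This leaves at most one unknown, and a sum along the antidiagonal shows that it is zero (Claim 1 in Theorem 5).

The sufficiency proof makes no case distinction on the size of the support, has no exceptional family, and quotes no earlier result.

Several ingredients are borrowed, and we prove them again for completeness. The validity count follows [4, 7]. The equations that establish the only-if statements are Sørensen's, and our roots are of the kinds used in [7]. The local comparisons of roots in Lemmas 2 and 3 are standard; see [2, Lemma 3.1], [5] and [7, Lemmas 16 and 17]. Nodes outside the support are handled with the idea behind the lifting results in [6] and [7, Proposition 20]. Identities like (6) are familiar from circular split systems; compare [1].

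Section 2 presents the inequalities, and Section 3 constructs two families of roots. Section 4 proves the main theorem and then the results for bisections, on which the main theorem does not depend. Section 5 closes with a remark on the hypotheses.

### 1.1. Multicuts and notation

Let $K_n=(V_n,E_n)$ be the complete graph on $n$ nodes. A partition of $V_n$ into *shores* determines a *multicut*, the set of edges with ends in different shores. It is *feasible* if no shore has more than $b$ nodes. We identify a multicut with its incidence vector. A *root* of a valid inequality is a feasible multicut that satisfies it with equality.

For $F\subseteq E_n$, put $y(F)=\sum_{e\in F}y_e$. The set of edges with exactly one end in $X$ is $\delta(X)$. For $\pi\in\mathbb R^{E_n}$ and disjoint node sets $X,Y$, put $\pi(X,Y)=\sum_{u\in X,\,v\in Y}\pi_{uv}$. We often omit the braces around a single node, and we write $X+u$ and $X-u$ for adding and deleting one.

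### 1.2. The polytopes

The *node-capacitated multicut polytope* $\mathrm{NCMC}_b(K_n)$ is the convex hull of the feasible multicuts. For $n>b\ge2$ it is full dimensional, since it contains the all-ones vector and every 0/1 vector with exactly one zero. Thus a nonzero valid inequality $a^Ty\ge a_0$ defines a facet exactly when every equation satisfied by all its roots is a multiple of $a^Ty=a_0$.

The *bisection cut polytope* $\mathrm{BC}_b(K_n)$ is the convex hull of the feasible multicuts with two shores. It is full dimensional for $b<n\le 2b-2$ [4, Proposition 4.1 and Corollary 4.2]. For $n=2b-1$ it is the *equicut polytope*, whose affine hull is the hyperplane $y(E_n)=b(b-1)$ [2, Lemmas 3.4–3.6]. These two facts are used only in Section 4.2.

## 2. PBC inequalities

### 2.1. Structure and notation

The following is Definition 2 of [7], with the common nodes named $s$ and $t$.

**Definition 1.** Let $r\ge2$, $1\le r'\le r$ and $\ell\ge2$. Take two nodes $s,t$ and disjoint paths $P^1,\dots,P^{r'},Q^1,\dots,Q^r$ that avoid them. We call these paths *strands* and identify them with their ordered node sets. Put $P=\bigcup_jP^j$, $Q=\bigcup_jQ^j$ and $p=|P|$, and require

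$$1\le|P^j|\le\ell,\qquad |Q^j|=\ell,\qquad b=p+\ell+1 .$$

Join $s$ to the first node and $t$ to the last node of every strand, and let $F$ be the set of edges of the resulting $s$–$t$ paths. The PBC $G$ has node set $V=\{s,t\}\cup P\cup Q$. Its edges are those of $F$, together with $st$ if $r'<r$.

Throughout, $G$ is such a PBC and $V\subseteq V_n$. Note that $b\ge4$ and $|V|=2+p+r\ell$.

The strands $Q^j$ are called *long*. An *interval* is a nonempty set of consecutive nodes of a strand. A *cross edge* is an edge of $K_n$ that joins two different strands. For a strand node $u$, let $u^-$ and $u^+$ be the numbers of nodes before and after $u$ in its strand, and let $d(u)=1+\min\{u^-,u^+\}$. A multicut *cuts a strand $m$ times* if it contains $m$ edges of the corresponding $s$–$t$ path.

The *PBC inequality* is

$$y(F)+(r-r')\,y_{st}\ge 2r. \tag{1}$$

Let $\bar r=\lfloor (b-1)/\ell\rfloor+1$, which is the largest integer $k$ with $2+p+k\ell\le2b$. The *strengthened PBC inequality*, defined only for $|V|>2b$, is

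$$y(F)+(\bar r-r')\,y_{st}\ge 2r. \tag{2}$$

These are inequalities (5) and (15) of [7]. To treat them together, put

$$\rho=\min\{r,\bar r\},\qquad \sigma=2b-(2+p+\rho\ell)=p-(\rho-2)\ell ,$$

so that $\rho\ge2$ and $0\le\sigma\le p$, and consider

$$a^Ty:=y(F)+(\rho-r')\,y_{st}\ge 2r. \tag{3}$$

- If $|V|\le2b$, then $\rho=r$, inequality (3) is (1), and $\sigma=2b-|V|$.
- If $|V|>2b$, then $\rho=\bar r<r$, inequality (3) is (2), and $\sigma=2b+(r-\bar r)\ell-|V|$.

Unless stated otherwise, a root is a root of (3).

### 2.2. Validity

**Lemma 1.** *Inequality (3) is valid for $\mathrm{NCMC}_b(K_n)$. If a root has $s$ and $t$ in different shores $S$ and $T$, then $|S|+|T|\ge 2b-\sigma$.*

**Proof.** Any $k$ strands contain at least $p+(k-r')\ell$ nodes, because each of the other $r+r'-k$ strands has at most $\ell$.

Suppose that $s$ and $t$ share a shore. Since $2+p+\ell>b$, this shore contains at most $r'$ whole strands. At least $r$ strands are therefore cut twice or more, and (3) holds.

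Suppose that $s\in S$ and $t\in T\ne S$, and that $S\cup T$ contains exactly $k$ whole strands. Then

$$2+p+(k-r')\ell\le|S|+|T|\le2b .$$

Together with $k\le r+r'$, this gives $k\le r'+\rho$. These $k$ strands are cut at least once and the others at least twice, so

$$a^Ty\ge 2(r+r')-k+\rho-r'\ge2r .$$

Equality forces $k=r'+\rho$, and then $|S|+|T|\ge 2+p+\rho\ell=2b-\sigma$. □

## 3. Roots of the PBC inequalities

In this section we assume $\sigma\ge1$ and fix an equation $\pi^Ty=\pi_0$ that holds for all roots.

For use in Section 4.2 we also allow the *bisection case*. There $V_n=V$ and $|V|\le 2b-1$, and the equation is only assumed for roots with two shores. This case plays no part in the main theorem.

### 3.1. Roots with $s$ and $t$ in one shore

Fix $j\ne k$. Let $X\subseteq P\cup Q^j$ and $Y\subseteq Q^k$ be intervals with $|X|+|Y|\ge\ell+1$. Let $A(X,Y)$ be the multicut whose shores are

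$$C=(\{s,t\}\cup P\cup Q^j\cup Q^k)\setminus(X\cup Y),$$

the sets $X$ and $Y$, the strands $Q^i$ with $i\ne j,k$, and the single nodes outside $V$. It is feasible, because $|C|=b+\ell+1-|X|-|Y|\le b$. It cuts $r$ strands twice and no others, so it is a root. When $X\subseteq P$ and $j$ is not specified, any $j\ne k$ will do.

In the bisection case, $A(X,Y)$ denotes instead the cut with shores $C$ and $V\setminus C$. As $|V|=2b-\sigma$, this is a root whenever $\ell+1\le|X|+|Y|\le\ell+1+\sigma$.

**Lemma 2.** *Let $u\in Q^j$ and $v\in Q^k$, where $j\neq k$ and $d(u)+d(v)<\ell$. In the bisection case, assume also that $\sigma\ge2$. Then $\pi_{uv}=0$.*

**Proof.** Let $X$ consist of the $\ell-d(u)$ nodes on a longer side of $u$ in $Q^j$. A longer side of $v$ has $\ell-d(v)\ge d(u)+1$ nodes. Let $Y$ consist of the $d(u)+1$ of them nearest to $v$. Then $|X|+|Y|=\ell+1$, and the four multicuts in

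$$A(X+u,Y)+A(X,Y+v)-A(X,Y)-A(X+u,Y+v)$$

are roots. Hence this vector is orthogonal to $\pi$. An edge other than $uv$ is affected by at most one of the two node moves, so its entry is $0$. The entry of $uv$ is $1$, or $2$ in the bisection case. □

### 3.2. Roots with $s$ and $t$ in different shores

Three nodes $u,v,w$ from three different strands, not all in $Q$, form a *free triple* if

$$u^-+v^-+w^-\le b-3\qquad\text{and}\qquad u^++v^++w^+\le b-3 .$$

Call nodes $u,v$ of different long strands *opposite* if $u^-+v^-=\ell-1$, or equivalently $u^++v^+=\ell-1$. Since $b-3=(p-1)+(\ell-1)$, the following triples are free:

- **(T1)** two opposite nodes and any node of $P$;
- **(T2)** two nodes from different strands in $P$ and any node of $Q$.

Every strand node lies in a triple of type (T1).

**Lemma 3.** *For every free triple $u,v,w$ there are disjoint sets $S\ni s$ and $T\ni t$ in $V\setminus\{u,v,w\}$, each with at most $b-2$ nodes, with the following property. Every distribution of $u,v,w$ over $S$ and $T$ that respects the capacity gives two shores of a root, in which the nodes outside $V$ are singleton shores. Moreover,*

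$$\pi_{uv}=\pi_{uw}=\pi_{vw}, \tag{4}$$

$$\pi(u,S)=\pi(u,T). \tag{5}$$

*If $\sigma\ge2$, the common value in (4) is $0$.*

**Proof.** Let $W$ consist of $s$, $t$, $P$ and $\rho$ long strands, including the at most two that meet the triple. Then $|W|=2b-\sigma$.

Initially, let $S$ consist of $s$ and the nodes that precede $u$, $v$ or $w$ in their strands, so that $|S|\le b-2$. Let $T$ be the rest of $W\setminus\{u,v,w\}$. While $|T|>b-2$, choose a strand that meets $T$ and avoids the triple, and move its first node in $T$ to $S$. Such a strand exists, because $t$ and the nodes after $u$, $v$ and $w$ number at most $b-2$. If any node is moved, we stop with $|T|=b-2$, and then $|S|=b-1-\sigma\le b-2$.

Now distribute $u,v,w$, and take the remaining long strands and the single nodes outside $V$ as further shores. (There are none in the bisection case.) The strands in $W$ are cut once and the others twice. Hence

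$$a^Ty=(r'+\rho)+2(r-\rho)+(\rho-r')=2r .$$

With $v$ added to $S$ and $w$ to $T$, node $u$ may go to either side. The same is true with $v$ and $w$ exchanged. Therefore

$$\pi(u,S)+\pi_{uv}=\pi(u,T)+\pi_{uw},\qquad \pi(u,S)+\pi_{uw}=\pi(u,T)+\pi_{uv}.$$

This gives (5) and $\pi_{uv}=\pi_{uw}$, and (4) follows by symmetry.

If $\sigma\ge2$, then $|S|+|T|\le 2b-5$, so one of the sets has room for the whole triple. Put $v$ and $w$ there and compare the two positions of $u$. By (5), $\pi_{uv}+\pi_{uw}=0$. □

### 3.3. Reduction to the cross edges

**Lemma 4.** *Suppose that $\pi$ vanishes on all cross edges and on all edges with an end outside $V$. Then $(\pi,\pi_0)$ is a multiple of $(a,2r)$.*

**Proof.** Put $h(X)=\pi(\delta(X))$. By the hypothesis, the equation for a root $A(X,Y)$ reads

$$h(X)+h(Y)+\sum_{i\ne j,k}h(Q^i)=\pi_0 .$$

Let $X,X'\subseteq P\cup Q^j$ be intervals with $|X|\le|X'|\le|X|+1$. Using the same interval $Y\subseteq Q^k$ of size $\ell+1-|X|$ for both, we get $h(X)=h(X')$. As $Q^j$ has intervals of every size $1,\dots,\ell$, the function $h$ is constant on the intervals in $P\cup Q^j$. As $P\neq\emptyset$, the constant does not depend on $j$. Call it $2\alpha$.

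Every interval $X$ has $a(\delta(X))=2$. Subtract $\alpha(a,2r)$ from $(\pi,\pi_0)$, which preserves the hypothesis. Now $h$ vanishes on all intervals and on $\emptyset$, and $\pi_0=0$. We must show that $\pi=0$.

If $u\neq v$ lie in one strand and $X$ is the interval with ends $u$ and $v$, then

$$2\pi_{uv}=h(X-u)+h(X-v)-h(X)-h(X-u-v)=0, \tag{6}$$

because every edge other than $uv$ cancels in the middle expression.

So at a strand node $u$, only $\pi_{us}$ and $\pi_{ut}$ can be nonzero. Their sum is $h(\{u\})=0$, and they are equal by (5). Hence both vanish. Only $\pi_{st}$ remains, and any root from Lemma 3 gives $\pi_{st}=\pi_0=0$. □

## 4. PBC facets on complete graphs

### 4.1. Facets of the node-capacitated multicut polytope

**Theorem 5** (Sørensen [7, Theorem 22]). *Let $G$ be a PBC as in Definition 1, with $V\subseteq V_n$.*

- *Inequality (1) defines a facet of $\mathrm{NCMC}_b(K_n)$ if and only if $|V|\le2b-1$.*
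- *For $|V|>2b$, inequality (2) defines a facet of $\mathrm{NCMC}_b(K_n)$ if and only if $|V|\ne2b+(r-\bar r)\ell$.*

**Proof.** If $|V|>2b$, then (1) is the sum of (3) and a positive multiple of $y_{st}\ge0$. All roots of (1) then satisfy $y_{st}=0$, so (1) does not define a facet. By Section 2.1, it remains to prove that (3) defines a facet if and only if $\sigma\ge1$.

Let $\sigma=0$. By Lemma 1, in every root $s$ and $t$ either share a shore or lie in two shores of size $b$. So all roots satisfy $y(\delta(s))-y(\delta(t))=0$. This is not a multiple of $a^Ty=2r$, so (3) does not define a facet.

Let $\sigma\ge1$, and let $\pi^Ty=\pi_0$ hold for all roots. It suffices to verify the hypothesis of Lemma 4.

Suppose that two shores $X,Y$ of a root have at most $b$ nodes in total and are joined by no edge of $F\cup\{st\}$. *Merging* them gives another root, so $\pi(X,Y)=0$. Merging $\{u\}$ and $Q^k$ in $A(\{u\},Q^k)$ yields

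$$\pi(u,Q^k)=0\qquad\bigl(1\le k\le r,\ u\in(P\cup Q)\setminus Q^k\bigr). \tag{7}$$

**Claim 1:** $\pi$ vanishes on all cross edges.

For $j\ne k$, consider the $\ell\times\ell$ matrix $M=(\pi_{uv})_{u\in Q^j,\,v\in Q^k}$, with rows and columns in strand order. By (7), its row and column sums are zero.

The sum along its antidiagonal is zero as well. Indeed, fix $z\in P$. If $v\in Q^k$ is opposite to $u\in Q^j$, then $\pi_{uv}=\pi_{zu}$ by (T1) and (4). So this sum equals $\pi(z,Q^j)$, which vanishes by (7).

At most one $v\in Q^k$ has $d(v)>\ell/2$. By Lemma 2, a row $u$ with $d(u)<\ell/2$ thus has at most one nonzero entry. Since its sum is zero, it has none. The same holds for columns.

For odd $\ell$, only the central entry of $M$ is left, and it equals its row sum $0$. For even $\ell$, only the central $2\times2$ block is left, and the row and column sums give it the form

$$\begin{pmatrix}-c&c\\ c&-c\end{pmatrix}.$$

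The antidiagonal sum is $2c$, so $c=0$. Hence $M=0$.

Now (4), applied to (T1), shows that $\pi$ vanishes between $P$ and $Q$. Applied next to (T2), it shows that $\pi$ vanishes on the cross edges within $P$.

**Claim 2:** $\pi$ vanishes on all edges at a node $x\in V_n\setminus V$.

For a strand node $u$, choose $k$ with $u\notin Q^k$. In $A(\{u\},Q^k)$, the shore $\{x\}$ can be merged with $\{u\}$ or with any other singleton outside $V$. So $\pi_{xv}=0$ for all $v\notin\{x,s,t\}$.

Lemma 3 provides a root with shores $S+u$ and $T+v+w$, where $|S+u|\le b-1$. Merging $\{x\}$ with $S+u$ gives $\pi_{xs}=0$. Symmetrically, $\pi_{xt}=0$.

Lemma 4 now completes the proof. □

### 4.2. Facets of the bisection cut and equicut polytopes

The next statement combines Theorems 18 and 19 of [7]. Its condition $p\ge2$ holds automatically when $n\le2b-2$, because $p\ge\sigma=2b-n$.

**Theorem 6** (Sørensen [7]). *Let $G$ be a PBC as in Definition 1, with $V=V_n$ and $n\le2b-1$. Then (1) defines a facet of $\mathrm{BC}_b(K_n)$ if and only if $p\ge2$.*

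**Proof.** Here (1) is (3) and $\sigma\ge1$. All roots in this proof have two shores.

First let $p=1$. Then $\sigma=1$, $r=2$ and $b=\ell+2$, and roots satisfy $y(F)+y_{st}=4$. Let $u$ be node number $\lceil\ell/2\rceil$ of $Q^1$, and let $v$ be node number $\lfloor\ell/2\rfloor$ of $Q^2$. Thus $d(u)+d(v)=u^++v^+=\ell$. Suppose that a shore $T$ of a root contains $t$, $u$ and $v$.

- If $s\notin T$, each of the three strands is cut once. So $|T|\ge3+u^++v^+=\ell+3$.
- If $s\in T$, each strand is cut an even number of times, and at most one strand fits in $T$. So one strand lies in $T$ and the other two are cut twice. If the strand in $T$ is long, then $|T|\ge\ell+3$. If it is $P^1$, then $|T|\ge 3+d(u)+d(v)=\ell+3$.

Both cases violate the capacity, so every root satisfies $y_{tu}+y_{tv}+y_{uv}=2$. Let $z$ be the node of $P$. The coefficient vector of this equation vanishes on $zu$ and $zs$, where $a$ has the values $0$ and $1$. It is therefore linearly independent of $a$ and the all-ones vector. The face has dimension at most $|E_n|-3$ and is not a facet.

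Now let $p\ge2$, and let $\pi^Ty=\pi_0$ hold for all roots.

**Claim:** Every cross edge $uv$ lies in a free triple that meets both $P$ and $Q$, or satisfies the hypotheses of Lemma 2.

By (T1) and (T2), we may assume that $u,v\in Q$. The sums $u^-+v^-$ and $u^++v^+$ add up to $2\ell-2$. By the symmetry between $s$ and $t$, assume that the first is at most $\ell-1$. Let $z$ be the last node of $P^1$. The triple $u,v,z$ is free unless $u^++v^+\ge b-2$, that is, unless

$$u^-+v^-\le\ell-1-p .$$

In that event $p<\ell$, so $\rho=2$ and $\sigma=p\ge2$. Also $d(u)+d(v)\le\ell+1-p<\ell$. This proves the claim.

If $\sigma\ge2$, Lemmas 2 and 3 now show that $\pi$ vanishes on all cross edges. By Lemma 4 and full dimensionality, (1) defines a facet.

If $\sigma=1$, then $p=(r-2)\ell+1\ge2$ forces $p>\ell$, so $P$ has at least two strands. For $z\in P$ and $u\in Q$, apply (4). By (T1), the value $\pi_{zu}$ does not depend on $z$, and by (T2) it does not depend on $u$. Call it $\beta$. The second alternative of the claim requires $\sigma\ge2$, so the first holds, and (4) gives $\pi_e=\beta$ for every cross edge $e$.

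Subtract $\beta$ times the equation $y(E_n)=b(b-1)$ and apply Lemma 4. It follows that $\pi^Ty=\pi_0$ is a combination of this equation and $a^Ty=2r$. These two are independent, so the face has dimension $|E_n|-2$ and is a facet of the equicut polytope. □

## 5. Concluding remarks

The two conditions in Theorem 5 both say that $\sigma\ge1$: two shores that hold $s$, $t$, $P$ and as many long strands as possible still have room for another node. The proof needs this spare place only to construct the roots of Lemma 3.

The assumptions $r'\le r$ and $\ell\ge2$ were kept to match [7], but Lemmas 1–4 and the proof of Theorem 5 use neither. Thus, with the other conditions of Definition 1 unchanged, (3) defines a facet of $\mathrm{NCMC}_b(K_n)$ exactly when $\sigma\ge1$, for any $r'\ge1$ and $\ell\ge1$. We have not treated PBCs with more than two common nodes.
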